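# POLYNOMIAL EVALUATION COMPLEXITY FOR FIXED POINTS AND EQUILIBRIUM PROBLEMS IN $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, and let $\mathscr N$ be an $\ell_p$-nonexpansive mapping defined on the cube $[0,1]^d$. Suppose that some fixed point of $\mathscr N$ solves a given monotone equilibrium problem. We show that a point with both residuals at most $\varepsilon$ can be found with $O(d^3\log^5(d/\varepsilon))$ evaluations of $\mathscr N$ and of the Euclidean resolvent, with a constant depending on $p$. A Lipschitz convex function can be minimized, to the same accuracy, at the same cost. The main step is a separation oracle for the fixed point set, built from $O(\log d)$ viscosity equations. No such bound holds for $p=1$ or $p=\infty$. For $p\ne2$, exponentially many evaluations can be necessary if $\mathscr N$ is accessible only on an invariant polytope.

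**Keywords.** Equilibrium problem; Fixed point; Oracle complexity; Separation oracle; Viscosity method.

## 1. Introduction

Let $S$ be a nonempty closed convex subset of $\mathbb R^d$, and let $\mathscr B:S\times S\to\mathbb R$. The equilibrium problem of Blum and Oettli [3] asks for a point of
$$Sol(\mathscr B,S)=\{x\in S:\mathscr B(x,y)\ge0,\ \forall y\in S\}.$$
It covers convex minimization, variational inequalities and saddle point problems. We make the standard assumptions: for all $x,y,z\in S$,

(R1) $\mathscr B(x,x)=0$;

(R2) $\mathscr B(x,y)+\mathscr B(y,x)\le0$;

(R3) $\limsup_{t\downarrow0}\mathscr B(tz+(1-t)x,y)\le\mathscr B(x,y)$;

(R4) $\mathscr B(x,\cdot)$ is convex and lower semicontinuous.

Recall that a mapping $\mathscr N$ is $\ell_p$-nonexpansive if $\|\mathscr Nx-\mathscr Ny\|_p\le\|x-y\|_p$ on its domain. Recall also that $\mathscr C$ is a Meir–Keeler (MK) contraction [15] if, for each $\varepsilon>0$, there is $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|\mathscr Cx-\mathscr Cy\|<\varepsilon$. We are interested in the set of common solutions
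$$\Omega=Fix(\mathscr N)\cap Sol(\mathscr B,S).$$

In Hilbert spaces, the anchoring methods of Browder [4] and Halpern [11] led to Moudafi's viscosity method [16]. S. Takahashi and W. Takahashi [18] combined it with the resolvent of $\mathscr B$ to find a point of $\Omega$. Li and Yang [14] treated nonself mappings and an MK contraction $\mathscr C$, and proved convergence to the point $\bar x=Proj_\Omega\mathscr C\bar x$.

These results need $\mathscr N$ and the resolvent to be nonexpansive for the same norm. Extensions to Banach spaces, such as [19], usually replace nonexpansiveness by relative nonexpansiveness, which is a different condition. The difficulty is already present in $\ell_p^d$. An evaluation of $\mathscr N$ at $x$ shows that every fixed point $w$ satisfies
$$\|w-\mathscr Nx\|_p\le\|w-x\|_p.\tag{1.1}$$
For $p=2$ this is a half-space. For $p\ne2$ it is generally nonconvex, and its convex hull may contain $x$.

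The problem of finding just one approximate fixed point has seen much recent progress. Chen, Li and Yannakakis [5] obtained a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$ for $\ell_\infty$-contractions of the cube. Haslebacher, Lill, Schnider and Weber [12] did so for every $p$. The preprint of Fan and Kim [8] gives a polynomial-time algorithm for each fixed $p<\infty$. These results do not control which fixed point is found. For $p\ne2$ we know of no earlier polynomial bound even for finding a fixed point in a prescribed half-space.

In this paper, we obtain such a bound for the full common solution problem, for $1<p<\infty$ and mappings defined on a cube. Theorem 3.1 constructs a linear cut for $Fix(\mathscr N)$ from $O(\log d)$ unconstrained fixed point computations. Theorem 3.2 uses it for approximate convex minimization over $\Omega$. The corollaries treat the MK viscosity limit and families of mappings that are nonexpansive for different exponents. Theorems 3.3 and 3.4 show that neither the assumption on the domain nor the range of $p$ can be dropped. All results are finite-dimensional, and cost means the number of exact evaluations.

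The construction has two antecedents. Beauzamy and Maurey [2] studied sets closed under taking minimal points, and Davis and Enflo [7] related the nonexpansive retracts of $\ell_p$, $p\neq2$, to half-spaces involving only two coordinates. Baker and Pixley [1] showed that a relation preserved by a majority operation is determined by its two-coordinate projections. An algorithm sees only approximate fixed points, so it needs a quantitative form of these facts. We prove one by approximating a majority operation with logarithmically many layers of $\ell_p$-barycenters, and by using Browder's viscosity point to control the residual after each layer.

## 2. Tools

Throughout, $d\ge2$ and $K=[0,1]^d$. Except in Theorem 3.4, $1<p<\infty$ and $\|\cdot\|=\|\cdot\|_p$. The pairing $\langle\cdot,\cdot\rangle$ is Euclidean, and $x_I$ is the restriction of $x$ to a set $I$ of coordinates. Put
$$q=\max\{p,2\},\qquad j(t)=|t|^{p-1}\operatorname{sign}t.$$
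Implicit constants depend only on $p$.

We use two elementary inequalities. Since $K$ has diameter $d^{1/p}\le d$, the mean value theorem gives, for $u,v\in K-K$ and $\sigma\ge0$,
$$\|u\|\le\|v\|+\sigma\quad\Longrightarrow\quad\|u\|^p\le\|v\|^p+pd\sigma.\tag{2.1}$$
There is also $\kappa=\kappa(p)\in(0,1]$ such that
$$|t|^p\ge|s|^p+p\,j(s)(t-s)+\kappa|t-s|^q,\qquad s,t\in[-1,1].\tag{2.2}$$
This follows by integration. For $-1\le s\le t\le1$, the difference $j(t)-j(s)$ is at least $2^{2-p}(t-s)^{p-1}$ if $p\ge2$, and at least $(p-1)(t-s)$ if $p<2$.

**Lemma 2.1.** [3, 6] *Assume (R1)–(R4). For each $x\in\mathbb R^d$ there is a unique $y=Res\,x\in S$ such that*
$$\mathscr B(y,z)+\langle z-y,y-x\rangle\ge0,\quad\forall z\in S.$$
*The mapping $Res$ is firmly nonexpansive for $\|\cdot\|_2$, and $Fix(Res)=Sol(\mathscr B,S)$ is closed and convex. In particular, $\langle y-x,w-x\rangle\ge\|y-x\|_2^2$ for $w\in Sol(\mathscr B,S)$.*

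**Lemma 2.2.** [12] *If $T:K\to K$ is an $\ell_p$-contraction with constant $\lambda<1$, then a point $z\in K$ with $\|z-Tz\|\le\delta$ can be found with $O(d^2(\log\frac1\delta+\log\frac1{1-\lambda}))$ evaluations of $T$.*

If $T$ is only nonexpansive and $0<\delta\le1/2$, apply this to $(1-\delta/(2d))T$ with accuracy $\delta/2$. This gives $\|z-Tz\|\le\delta$ after $O(d^2\log(d/\delta))$ evaluations.

**Lemma 2.3.** [10] *A closed half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

For nonnegative weights $\lambda_1,\lambda_2,\lambda_3$ with sum $1$, define the barycenter $\beta_\lambda(t_1,t_2,t_3)$ as the unique root $t$ of
$$\sum_a\lambda_a\,j(t-t_a)=0.$$
We write $\beta$ when the weights are equal. Let $\mathcal M_0$ consist of the three coordinate functions on $\mathbb R^3$, and let
$$\mathcal M_{k+1}=\{\beta_\lambda(M_1,M_2,M_3):\ M_1,M_2,M_3\in\mathcal M_k,\ \lambda\text{ any weights}\}.$$

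Each $M\in\mathcal M_k$ is nondecreasing in every argument and satisfies
$$M(st_1+r,st_2+r,st_3+r)=sM(t_1,t_2,t_3)+r,\qquad s,r\in\mathbb R.$$
Indeed, $\beta_\lambda$ has these properties and composition preserves them. It follows that $M$ is $1$-Lipschitz for the maximum norm, and that its value lies between its smallest and largest arguments.

Every convex combination of two numbers is a barycenter with one weight zero. Hence $\mathcal M_2$ contains all convex combinations of the three coordinates. Finally,
$$\theta:=\beta(1,0,0)=\frac1{1+2^{1/(p-1)}}$$
differs from $1/3$ exactly when $p\ne2$. Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$.

**Lemma 2.4.** *Let $p\ne2$. There is $\rho=\rho(p)\in(0,1)$ such that, for every $k\ge0$, some $M\in\mathcal M_{k+2}$ satisfies $0\le M(e_a)\le\rho^k$ for $a=1,2,3$.*

*Proof.* We have
$$\beta(e^{2s},e^{-s},e^{-s})=e^{-s}+\theta(e^{2s}-e^{-s})=1+(3\theta-1)s+O(s^2).$$
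A small $s$ of the appropriate sign therefore gives positive numbers $\alpha_1,\alpha_2,\alpha_3$ with
$$\alpha_1\alpha_2\alpha_3=1,\qquad\rho:=\beta(\alpha_1,\alpha_2,\alpha_3)<1.$$

We prove a stronger statement by induction: whenever $u_1,u_2,u_3>0$ and $u_1u_2u_3\ge\rho^{3k}$, some $M\in\mathcal M_{k+2}$ satisfies $M(e_a)\le u_a$ for all $a$.

For $k=0$ we have $u_1+u_2+u_3\ge3$. The convex combination with coefficients $u_a/(u_1+u_2+u_3)$ has the required property.

Now suppose that $u_1u_2u_3\ge\rho^{3k+3}$. Read indices modulo $3$. For each $i$, the three numbers $\alpha_{a+i}u_a/\rho$, $a=1,2,3$, have product at least $\rho^{3k}$. So there is $M_i\in\mathcal M_{k+2}$ with $M_i(e_a)\le\alpha_{a+i}u_a/\rho$. Put $M=\beta(M_1,M_2,M_3)$. Since $\beta$ is monotone, homogeneous and symmetric,
$$M(e_a)\le\frac{u_a}{\rho}\,\beta(\alpha_{a+1},\alpha_{a+2},\alpha_{a+3})=u_a.$$
This completes the induction. Take $u_1=u_2=u_3=\rho^k$. □

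For the rest of this section, $\mathscr N:K\to K$ is $\ell_p$-nonexpansive and
$$F_\delta=\{z\in K:\|z-\mathscr Nz\|\le\delta\}.$$
Elements of $\mathcal M_k$ act on triples of vectors coordinate by coordinate.

A barycenter of points of $F_\delta$ need not have a residual comparable to $\delta$. The next lemma shows that a nearby point does, so that repeated barycenters lose a factor at each layer and not a power.

**Lemma 2.5.** *Let $\delta>0$, $0<\omega<1$ and $\Theta=pd^2/(\kappa\omega^q)$. For $M\in\mathcal M_k$ and $z^1,z^2,z^3\in F_\delta$, there is $y\in F_{\Theta^k\delta}$ with*
$$\|y-M(z^1,z^2,z^3)\|_\infty\le k\omega.$$

*Proof.* The case $k=0$ is trivial. Since barycenters are $1$-Lipschitz for the maximum norm, the general case follows by induction from the case $M=\beta_\lambda$, $k=1$.

Put $b=\beta_\lambda(z^1,z^2,z^3)\in K$, $\sigma=\kappa\omega^q/(pd)$ and $\tau=\delta/\sigma$. Then $d\tau=\Theta\delta$. If $\tau\ge1$, then $F_{\Theta\delta}=K$, and we take $y=b$. Otherwise, let $y\in K$ be the viscosity point
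$$y=(1-\tau)\mathscr Ny+\tau b,$$
which exists by the contraction principle. It satisfies $\|y-\mathscr Ny\|=\tau\|b-\mathscr Ny\|\le\Theta\delta$. Moreover,
$$\|y-z^a\|\le(1-\tau)(\|y-z^a\|+\delta)+\tau\|b-z^a\|,$$
so $\|y-z^a\|\le\|b-z^a\|+\sigma$. By (2.1),
$$\sum_a\lambda_a\|y-z^a\|^p\le\sum_a\lambda_a\|b-z^a\|^p+pd\sigma.$$
Apply (2.2) in each coordinate. The linear terms cancel, because $\sum_a\lambda_aj(b_i-z_i^a)=0$. Hence
$$\kappa\sum_i|y_i-b_i|^q\le pd\sigma=\kappa\omega^q,$$
and $\|y-b\|_\infty\le\omega$. □

**Lemma 2.6.** *Let $p\ne2$ and $0<\eta\le1/2$. There is $\Gamma=\Gamma(p,d,\eta)\ge1$, with $\log\Gamma=O(\log^2(d/\eta))$, having the following property. Let $I^1,I^2,I^3\subset I$, where each index of $I$ lies in at least two of the $I^a$. For $\delta>0$, $x\in K$ and $z^1,z^2,z^3\in F_\delta$, there is $w\in F_{\Gamma\delta}$ such that*
$$\|(w-x)_I\|\le\eta+\sum_{a=1}^3\|(z^a-x)_{I^a}\|.$$

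*Proof.* Let $k$ be the least integer with $\rho^k\le\eta/(2d)$, and take $M\in\mathcal M_{k+2}$ from Lemma 2.4.

Fix $i\in I$, and suppose for instance that $i\in I^1\cap I^2$. We have $M(x_i,x_i,z_i^3)=x_i+(z_i^3-x_i)M(e_3)$. The Lipschitz property of $M$ gives
$$|M(z_i^1,z_i^2,z_i^3)-x_i|\le\rho^k+\sum_{a:\,i\in I^a}|z_i^a-x_i|.$$
The same bound holds in the other cases.

Apply Lemma 2.5 with $\omega=\eta/(2d(k+2))$, and put $\Gamma=\Theta^{k+2}$. The resulting point $w\in F_{\Gamma\delta}$ satisfies
$$|w_i-x_i|\le\frac\eta d+\sum_{a:\,i\in I^a}|z_i^a-x_i|,\qquad i\in I.$$
Minkowski's inequality gives the claim. Both $k$ and $\log\Theta$ are $O(\log(d/\eta))$. □

Fix $x\in K$ and $0<\sigma<1$. Let $P_I:K\to K$ replace the coordinates in $I$ by those of $x$. For $0<\tau<1$, the mapping
$$T_{I,\tau}=(1-\tau)\mathscr N+\tau P_I$$
is a nonexpansive self-mapping of $K$. It is a viscosity mapping anchored only in the coordinates $I$. We call $z\in K$ an *$(I,\tau)$-probe* if $\|z-T_{I,\tau}z\|\le\sigma\tau$. Probes can be computed by Lemma 2.2.

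**Lemma 2.7.** *Every $(I,\tau)$-probe $z$ belongs to $F_{2d\tau}$ and satisfies*
$$\|(z-w)_I\|^p\le\|(x-w)_I\|^p+2pd\sigma,\qquad\forall w\in F_{\sigma\tau}.\tag{2.3}$$

*Proof.* First, $\|z-\mathscr Nz\|\le\sigma\tau+\tau\|P_Iz-\mathscr Nz\|\le2d\tau$. Next, for $w\in F_{\sigma\tau}$,
$$\|z-w\|\le\sigma\tau+(1-\tau)(\|z-w\|+\sigma\tau)+\tau\|P_Iz-w\|.$$
Thus $\|z-w\|\le\|P_Iz-w\|+2\sigma$. Apply (2.1) and cancel the coordinates outside $I$. □

## 3. Main Results

**Theorem 3.1.** *Let $1<p<\infty$ and $0<\varepsilon\le1/2$. There are a number $\sigma=\sigma(p,d,\varepsilon)\in(0,1)$, with $\log(1/\sigma)=O(\log(d/\varepsilon))$, and a deterministic procedure with the following property. Given an $\ell_p$-nonexpansive mapping $\mathscr N:K\to K$ and $x\in K$ with $\|x-\mathscr Nx\|>\varepsilon$, it returns $g\ne0$ such that*
$$\langle g,v-x\rangle\ge0\quad\text{whenever }v\in K,\ w\in Fix(\mathscr N),\ \|v-w\|_\infty\le\sigma.\tag{3.1}$$
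*It uses $O(d^2\log^2d\,\log^2(d/\varepsilon))$ evaluations of $\mathscr N$. If $p\ne2$, then $g$ has at most two nonzero coordinates.*

*Proof.* If $p=2$, take $g=\mathscr Nx-x$. Then (1.1) gives $\langle g,w-x\rangle\ge\|g\|^2/2$, so $\sigma=\varepsilon/(2d)$ works.

Let $p\ne2$. Set
$$h=\lceil\log_{3/2}d\rceil,\qquad\eta_l=10^{-l}\frac\varepsilon3,\qquad\eta=\eta_h,\qquad\sigma=\frac{\kappa(\eta/2)^q}{4pd}.$$
Then $\log(1/\eta)$ and $\log(1/\sigma)$ are $O(\log(d/\varepsilon))$, and $2pd\sigma\le\eta^p$. With $\Gamma$ from Lemma 2.6, define
$$\tau_0=\frac\varepsilon{6d},\qquad\tau_{l+1}=\frac{\sigma\tau_l}{2d\Gamma}.$$

We construct a decreasing sequence of coordinate sets. At level $l$, we hold a set $I$ and an $(I,\tau_l)$-probe $z$ such that
$$\|(z-x)_I\|>\eta_l.\tag{3.2}$$
At level $0$, take $I=\{1,\dots,d\}$ and any probe $z$. If (3.2) failed, Lemma 2.7 would give
$$\|x-\mathscr Nx\|\le2\|x-z\|+\|z-\mathscr Nz\|\le2\eta_0+2d\tau_0=\varepsilon,$$
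contrary to the assumption.

Suppose that (3.2) holds at a level $l<h$ and that $|I|\ge3$. Partition $I$ into three parts whose sizes differ by at most one. Let $I^1,I^2,I^3$ be their complements in $I$, and compute an $(I^a,\tau_{l+1})$-probe $z^a$ for each $a$. We claim that
$$\|(z^a-x)_{I^a}\|>\eta_{l+1}\quad\text{for some }a.$$
Assume otherwise. The three probes lie in $F_{2d\tau_{l+1}}$. Since $2d\Gamma\tau_{l+1}=\sigma\tau_l$, Lemma 2.6 gives $w\in F_{\sigma\tau_l}$ with
$$\|(w-x)_I\|\le\eta+3\eta_{l+1}\le4\eta_{l+1}.$$
By (2.3),
$$\|(z-w)_I\|\le4\eta_{l+1}+(2pd\sigma)^{1/p}\le5\eta_{l+1}.$$
Hence $\|(z-x)_I\|\le9\eta_{l+1}<\eta_l$, which contradicts (3.2). This proves the claim, and we pass to level $l+1$ with such a pair $I^a,z^a$.

Each step satisfies $|I^a|-2\le\frac23(|I|-2)$. After at most $h$ steps, we therefore hold a set $I$ with $|I|\le2$ and a probe $z$ with $\|(z-x)_I\|>\eta$. Define
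$$g_i=j^{-1}(z_i-x_i)\quad(i\in I),\qquad g_i=0\quad(i\notin I).$$
Some $i\in I$ has $|z_i-x_i|>\eta/2$, so $g\ne0$.

Next, we verify (3.1). Let $v,w$ be as in that statement. Inequality (2.3) holds for $w$. Replacing $w$ by $v$ changes each side by at most $2p\sigma$, since $|t|^p$ is $p$-Lipschitz on $[-1,1]$. As $d\ge2$,
$$\|(z-v)_I\|^p\le\|(x-v)_I\|^p+4pd\sigma.$$
On the other hand, (2.2) gives
$$\|(z-v)_I\|^p\ge\|(x-v)_I\|^p-p\sum_{i\in I}j(v_i-x_i)(z_i-x_i)+\kappa(\eta/2)^q.$$
The two error terms are equal by the choice of $\sigma$. Since $j$ is multiplicative, we obtain
$$\sum_{i\in I}j\big(g_i(v_i-x_i)\big)\ge0.$$
This sum has at most two terms. Because $j$ is odd and strictly increasing, $j(s)+j(t)\ge0$ is equivalent to $s+t\ge0$. Therefore $\langle g,v-x\rangle\ge0$.

Finally, we count evaluations. There are at most $3h+1$ probes. Each is computed with a tolerance of at least $\sigma\tau_h$, and
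$$\log\frac1{\sigma\tau_h}=O(\log d\,\log^2(d/\varepsilon)).$$
Lemma 2.2 gives the stated bound. □

We now combine this procedure with the center of gravity method of Levin [13] and Newman [17].

**Theorem 3.2.** *Let $1<p<\infty$, and let $\mathscr N:K\to\mathbb R^d$ be $\ell_p$-nonexpansive. Let $S\subset\mathbb R^d$ be nonempty, closed and convex, and let $\mathscr B$ satisfy (R1)–(R4). Assume that $\Omega=Fix(\mathscr N)\cap Sol(\mathscr B,S)$ is nonempty. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_2$. For $0<\varepsilon\le1/2$, a deterministic method finds $x\in K$ such that*
$$\|x-\mathscr Nx\|_p\le\varepsilon,\qquad\|x-Res\,x\|_p\le\varepsilon,\tag{3.3}$$
*and $\varphi(x)\le\min_\Omega\varphi+\varepsilon$. It uses*
$$O\big(d^3\log^2d\,\log^3(d/\varepsilon)\big)$$
*evaluations of $\mathscr N$, and $O(d\log(d/\varepsilon))$ evaluations of $Res$, of $\varphi$, and of a subgradient of $\varphi$.*

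*Proof.* The set $\Omega$ is compact. Fix a minimizer $w$ of $\varphi$ on it.

First, we pass to a self-mapping. Let $\mathscr N'$ be $\mathscr N$ followed by coordinatewise truncation to $[0,1]$. It is a nonexpansive self-mapping of $K$, and it fixes $w$. In each coordinate, $\mathscr N'x$ lies between $\mathscr Nx$ and $w$. Together with (2.1), this gives
$$\begin{aligned}\|\mathscr Nx-\mathscr N'x\|^p&\le\|\mathscr Nx-w\|^p-\|\mathscr N'x-w\|^p\\&\le\|x-w\|^p-\|\mathscr N'x-w\|^p\le pd\,\|x-\mathscr N'x\|.\end{aligned}$$
Put $\varepsilon'=(\varepsilon/2)^p/(pd)$. It follows that $\|x-\mathscr Nx\|>\varepsilon$ implies $\|x-\mathscr N'x\|>\varepsilon'$.

Let $\sigma$ be the number in Theorem 3.1 for $\varepsilon'$, and set
$$s=\min\{\sigma,\varepsilon/d^2\},\qquad U=\{v\in K:\|v-w\|_\infty\le s\}.$$
Then $\operatorname{vol}U\ge s^d$ and $\log(1/s)=O(\log(d/\varepsilon))$.

Start with $G_0=K$. Given $G_k$, let $x_k$ be its centroid, and choose $g_k$ by the first applicable rule.

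(a) If $\|x_k-Res\,x_k\|>\varepsilon$, put $g_k=Res\,x_k-x_k$.

(b) If $\|x_k-\mathscr Nx_k\|>\varepsilon$, obtain $g_k$ from Theorem 3.1 applied to $\mathscr N'$, $x_k$ and $\varepsilon'$.

(c) Otherwise, call $x_k$ *accepted*, and let $-g_k$ be a subgradient of $\varphi$ at $x_k$. If $g_k=0$, return $x_k$, which minimizes $\varphi$.

Put $G_{k+1}=\{v\in G_k:\langle g_k,v-x_k\rangle\ge0\}$. After $n=\lceil3d\log(1/s)\rceil$ steps, return an accepted point with the least value of $\varphi$.

Rule (b) removes no point of $U$, by (3.1). Under rule (a), $\|g_k\|_2>\varepsilon/d\ge\|v-w\|_2$ for $v\in U$. Lemma 2.1 then gives
$$\langle g_k,v-x_k\rangle\ge\|g_k\|_2^2-\|g_k\|_2\|v-w\|_2\ge0,$$
so this rule removes no point of $U$ either.

By Lemma 2.3, $\operatorname{vol}G_n\le(1-1/e)^n<s^d$. Some $v\in U$ must therefore be removed at a step $k$ of type (c). At that step,
$$\varphi(x_k)<\varphi(v)\le\varphi(w)+ds\le\min_\Omega\varphi+\varepsilon.$$
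Thus an accepted point exists, and the returned point has all the required properties. The evaluation bounds follow from Theorem 3.1 and $n=O(d\log(d/\varepsilon))$. □

**Remark 3.1.** Centroids may be replaced by the central-cut ellipsoid method [9], with a facet of $K$ serving as the cut when the center lies outside $K$. The same volume argument then takes $O(d^2\log(d/\varepsilon))$ steps. Apart from the probes and the evaluations, each step needs polynomially many real operations, counting powers. The problem therefore reduces, with polynomial overhead in this model, to unconstrained fixed point computations on the cube, which are the subject of [8]. We do not analyze bit complexity.

The cuts in Theorem 3.1 are linear for every $p$, so different norms can be combined.

**Corollary 3.1.** *For $i=1,\dots,m$, let $\mathscr N_i:K\to\mathbb R^d$ be $\ell_{p_i}$-nonexpansive, where the exponents belong to a fixed finite subset of $(1,\infty)$. Suppose that the mappings have a common fixed point. For $0<\varepsilon\le1/2$, a point $x\in K$ with $\|x-\mathscr N_ix\|_{p_i}\le\varepsilon$ for all $i$ can be found with*
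$$O\big(md\log(d/\varepsilon)+d^3\log^2d\,\log^3(d/\varepsilon)\big)$$
*evaluations. The constant depends only on the set of exponents.*

*Proof.* Repeat the preceding proof with the smallest of the radii $\sigma$. At each centroid, evaluate all $m$ mappings and apply rule (b) to one whose residual exceeds $\varepsilon$. These cuts never remove a point of $U$, so the method stops within $n$ steps. □

We also recover the limit selected in [14], now for an $\ell_p$-nonexpansive mapping. The set $\Omega$ is convex because $\ell_p^d$ is strictly convex. Let $Proj_\Omega$ be the Euclidean projection onto it.

**Corollary 3.2.** *Let $\mathscr N$, $\mathscr B$ and $\Omega$ be as in Theorem 3.2, and let $\mathscr C:K\to\mathbb R^d$ be an MK contraction for $\|\cdot\|_2$. Choose $x_0\in K$. For $k\ge1$, let $x_k$ be the output of Theorem 3.2 with*
$$\varepsilon=2^{-k},\qquad\varphi=\|\cdot-\mathscr Cx_{k-1}\|_2.$$
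*Then $\{x_k\}$ converges to the unique point $\bar x=Proj_\Omega\mathscr C\bar x$. Both residuals of $x_k$ are at most $2^{-k}$, and $x_k$ is computed with a number of evaluations polynomial in $d$ and $k$.*

*Proof.* The mapping $T=Proj_\Omega\mathscr C$ strictly decreases nonzero Euclidean distances on the compact set $K$. It therefore has a unique fixed point $\bar x$.

Let $L=\limsup\|x_k-\bar x\|_2$. Choose a subsequence along which $x_{k-1}\to a$ and $x_k\to b$, where $\|b-\bar x\|_2=L$. By continuity, $b\in\Omega$ and $\|b-\mathscr Ca\|_2\le\min_{w\in\Omega}\|w-\mathscr Ca\|_2$. Hence $b=Ta$. If $a\ne\bar x$, then
$$L=\|Ta-T\bar x\|_2<\|a-\bar x\|_2\le L,$$
which is impossible. So $a=\bar x$ and $L=0$. The remaining claims follow from Theorem 3.2. □

In [14] and [18], the mapping $\mathscr N$ is given only on $S$. For $p\ne2$, this changes the complexity, even when $\mathscr N(S)\subset S$.

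**Theorem 3.3.** *Let $1<p<\infty$ and $p\ne2$. There are $\varepsilon,c>0$ such that the following holds for all sufficiently large $d$. There exist a polytope $S$ in the unit ball of $\ell_p^d$, a bifunction $\mathscr B$ satisfying (R1)–(R4), and a finite family of $\ell_p$-nonexpansive self-mappings of $S$, each with $\Omega\ne\emptyset$. Suppose that a possibly randomized method, knowing these data and making at most $k$ evaluations at points of $S$, finds a point of $S$ satisfying (3.3) with probability at least $1/2$ for each mapping of the family. Then $k\ge e^{cd}$.*

*Proof.* Choose $t$ strictly between $1/3$ and $\theta$. Let $\xi$ equal $1-t$ with probability $1/3$, and $-t$ otherwise. The signs of $\mathbb E\xi$ and $\mathbb Ej(\xi)$ are those of $1/3-t$ and $\theta-t$. Thus
$$\mathbb E\xi\cdot\mathbb Ej(\xi)=-2\gamma\quad\text{for some }\gamma>0.$$

Put $n=\lfloor e^{\gamma^2d/4}\rfloor$. Draw $v^1,\dots,v^n\in\mathbb R^d$ with independent coordinates distributed as $d^{-1/p}\xi$. Then $0<\|v^a\|\le1$. The functionals $f_a(x)=\sum_ix_i\,j(v_i^a)$ have norm at most $1$.

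For $a\ne b$, the number $f_a(v^b)$ is an average of $d$ independent variables in $[-1,1]$ with mean $-2\gamma$. By Hoeffding's inequality, it exceeds $-\gamma$ with probability at most $e^{-\gamma^2d/2}$. A union bound lets us fix the vectors so that $f_a(v^b)\le-\gamma$ for all $a\ne b$. For $x=\sum_b\lambda_bv^b$ with $\lambda_b\ge0$, we then have
$$f_a(x)\le(1+\gamma)\lambda_a-\gamma\sum_b\lambda_b.\tag{3.4}$$

Set $D=\operatorname{conv}\{v^1,\dots,v^n\}$ and $S=\operatorname{conv}(D\cup\{0\})$. Define
$$\mathscr N_ax=\Big(1-\frac{\|x-v^a\|}{\|v^a\|}\Big)^+v^a,\qquad\mathscr B(x,y)=2d\big(\operatorname{dist}_2(y,D)-\operatorname{dist}_2(x,D)\big).$$
Each $\mathscr N_a$ is a nonexpansive self-mapping of $S$ and fixes $v^a$. The bifunction satisfies (R1)–(R4), and $Sol(\mathscr B,S)=D$. Since $S$ has Euclidean diameter at most $2d$, its resolvent agrees on $S$ with the Euclidean projection onto $D$.

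If $\mathscr N_ax\ne0$, then $\|v^a-x\|<\|v^a\|$, and convexity gives $f_a(x)>0$. By (3.4), at each $x\in S$ this happens for at most $1+1/\gamma$ indices $a$.

Every $x\in D$ has a representation with $\sum_b\lambda_b=1$ and some $\lambda_a\le1/n$. For large $d$, (3.4) gives $f_a(x)\le-\gamma/2$, and hence $\|x\|\ge\gamma/2$. Consequently, if $x\in S$ and $\mathscr N_ax=0$, then
$$\|x-\mathscr N_ax\|+\|x-Res\,x\|\ge\|Res\,x\|\ge\gamma/2.$$
Such a point violates (3.3) for $\varepsilon=\gamma/5$.

Fix the random choices of the method, and answer all its evaluations by $0$. The evaluation points and the output form at most $k+1$ points. For all but $(k+1)(1+1/\gamma)$ indices $a$, the mapping $\mathscr N_a$ vanishes at all of them. For these indices the run is the true one, and it fails. Averaging over $a$ and the random choices yields $(k+1)(1+1/\gamma)\ge n/2$. □

The formula for $\mathscr N_a$ defines a nonexpansive mapping on all of $\mathbb R^d$. After an affine rescaling, Theorem 3.2 therefore solves these same instances with polynomially many evaluations, provided that evaluations outside $S$ are allowed.

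**Theorem 3.4.** *Let $p\in\{1,\infty\}$, $d=2$ and $0<\varepsilon\le1/6$. Suppose that a possibly randomized method, making at most $k$ evaluations of $\mathscr N$, achieves (3.3) with probability at least $1/2$ for every $\ell_p$-nonexpansive $\mathscr N:K\to\mathbb R^2$ and every $S,\mathscr B$ satisfying (R1)–(R4) with $\Omega\ne\emptyset$. Then $k+1\ge1/(12\varepsilon)$.*

*Proof.* Choose affine coordinates $(s,t)$, with origin at the center of $K$, in which the $\ell_p$ distance is the maximum distance. Then $K\supset[-1/2,1/2]^2$ in these coordinates. Take $S=\{t\ge3\varepsilon\}$ and $\mathscr B=0$. For $|a|\le1/2$, put
$$\mathscr N_a(s,t)=\big(s,(3\varepsilon-|s-a|)^+\big).$$
This mapping is nonexpansive, and $(a,3\varepsilon)\in\Omega$.

A point satisfying (3.3) has $t\ge2\varepsilon$, and hence $|s-a|<3\varepsilon$. Outside this strip, $\mathscr N_a(s,t)=(s,0)$. We can choose at least $1/(6\varepsilon)$ values of $a$ whose strips are disjoint. The run with answers $(s,0)$, including its output, meets at most $k+1$ of the strips. Averaging as before gives $6\varepsilon(k+1)\ge1/2$. □

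**Remark 3.2.** We do not claim that the powers in Theorem 3.2 are optimal. Our constants are not uniform as $p\to2$, because $\rho(p)\to1$, although the case $p=2$ itself is elementary. The proof uses the coordinate structure of $\ell_p^d$. We leave open whether a polynomial bound holds for other uniformly convex norms.
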